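# Exact Gap Thresholds for a Non-Convex Relaxation of Fixed-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the unbiased non-convex relaxation of rank-$r$ least squares analysed by Olsson, Carlsson and Bylow. They proved that a rank-$r$ stationary point is the only one of rank at most $r$ if an associated singular value ratio is below $1-2\delta$, where $\delta$ is the restricted isometry constant of order $2r$.

We determine the exact thresholds. Uniqueness among matrices of rank at most $r$ holds below $(1-\delta-\delta^2)/(1+\delta)$. Uniqueness among matrices of every rank holds below $(1-2\delta)/(1+\delta)$, with no bound on the norm of the measurement operator. Neither constant can be increased, and above the second one strict local minimizers of high rank can occur. Both are cases of one formula for general restricted isometry bounds. The proof also gives a global error bound, and hence linear convergence of the proximal gradient method from any starting point.

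## 1 Introduction

Many models in computer vision and signal processing describe data by a matrix of known small rank. When the matrix is observed through a linear operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$, fitting the model means solving
$$\min_{\operatorname{rank}(X)\le r}\|\mathcal AX-\mathbf b\|^2, \tag{1}$$
where $1\le r<\min(m,n)$. We assume a restricted isometry property (RIP) [12] in the form
$$\mu\|V\|_F^2\le\|\mathcal AV\|^2\le L\|V\|_F^2\quad\text{if }\operatorname{rank}(V)\le 2r, \tag{2}$$
with $0<\mu\le1$ and $L\ge\mu$. The usual condition $\delta_{2r}\le\delta$ is the case $\mu=1-\delta$, $L=1+\delta$. We also fix a number $\ell\ge1$ such that
$$\|\mathcal AV\|^2\le\ell\|V\|_F^2\quad\text{if }\operatorname{rank}(V)\le 2. \tag{3}$$
This is not an additional assumption, since $\ell=\max(1,L)$ always works.

The nuclear norm turns (1) into a convex problem, but it shrinks the large singular values along with the small ones. To avoid this, Olsson, Carlsson and Bylow [10] minimize
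$$F(X)=\mathcal R_r(X)+\|\mathcal AX-\mathbf b\|^2,\qquad \mathcal R_r(X)=\max_Z\Big(\sum_{i>r}z_i^2-\|X-Z\|_F^2\Big),$$
where $z_i$ are the singular values of $Z$. The regularizer, which comes from [7], vanishes on matrices of rank at most $r$ and is positive elsewhere. With a stationary point $X_s$ of rank $r$ we associate
$$Z=(I-\mathcal A^*\mathcal A)X_s+\mathcal A^*\mathbf b,\qquad c=z_{r+1}/z_r, \tag{4}$$
and we call $c$ its *ratio*. The main theorem of [10] says that if $c<1-2\delta_{2r}$, then all other stationary points have rank above $r$.

Later work kept this constant. Carlsson, Gerosa and Olsson [3] developed the theory under the lower bound in (2) alone. Olsson, Gerosa and Carlsson [11, Corollary 3.4] showed that $X_s$ is the only local minimizer if also $\|\mathcal A\|<1$. That assumption excludes strongly underdetermined problems, since the trace of $\mathcal A^*\mathcal A$ gives $p\|\mathcal A\|^2\ge\mu mn$.

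The stationary points of rank at most $r$ are the fixed points of projected gradient descent for $\frac12\|\mathcal AX-\mathbf b\|^2$ with unit step. For these, the criterion of Ha, Liu and Barber [6] again gives $1-2\delta_{2r}$. Related singular value estimates appear in [13]. More is known for noise-free data. T. Zhang [14] gives a sharp step size threshold for such fixed points, and Zhao and Luo [15] prove sparse recovery by hard thresholding for $\delta_{3r}<(\sqrt5-1)/2$. For factorized formulations the sharp condition is $\delta_{2r}<1/2$; see McRae and R. Y. Zhang [9] and the references there. These results do not address stationary points of $F$ of high rank, where (2) cannot be applied directly.

### 1.1 Main Results and Contributions

Put $h=(L-\mu)/2$, $\gamma=(L+\mu)/2$ and
$$c_\ell=\frac{\mu L/\ell-h}{1+h}. \tag{5}$$
We write $c_1$ for this expression with $\ell=1$. Our main result, Theorem 2.5, shows that $c<c_1$ excludes other stationary points of rank at most $r$, and that $c<c_\ell$ excludes other stationary points altogether. Theorem 2.6 gives matching counterexamples. The principal cases are as follows.

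| Assumption | Stationary points excluded | Earlier bound on $c$ | Exact bound on $c$ |
|---|---|---|---|
| $\delta_{2r}\le\delta$ | rank $\le r$ | $1-2\delta$ [10] | $\dfrac{1-\delta-\delta^2}{1+\delta}$ |
| $\delta_{2r}\le\delta$ | all | none known to us | $\dfrac{1-2\delta}{1+\delta}$ |
| $\delta_{3r}\le\delta$ | all | none known to us | $\dfrac{1-\delta-\delta^2}{1+\delta}$ |
| $\delta_{2r}\le\delta$, $\lVert\mathcal A\rVert\le1$ | all | $1-2\delta$, for local minimizers [10, 11] | $\dfrac{2-3\delta}{2+\delta}$ |

The bounds in rows 1, 3 and 4 exceed $1-2\delta$ for every $\delta>0$, and they are optimal for every $r$. They stay positive up to $\delta=(\sqrt5-1)/2$ in rows 1 and 3, and up to $\delta=2/3$ in row 4. The bound in row 2 is optimal among bounds independent of $r$, and also for each $r$ such that $r/\delta$ is an integer. In view of [14], we claim no novelty for the case $c=0$ of row 1.

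The introduction of [10] asserts that its gap condition gives uniqueness in every rank, by appeal to a discussion in which $\|\mathcal A\|\le1$. Row 4 proves this under that norm bound. Section 3.1 shows that it fails without it.

Our proof splits the growth estimate of [10] into two estimates, one along the column space of $X_s$ and one orthogonal to it. We average both over a random rank-$r$ rounding of the competing point. This reduces the problem to the sign of a $2\times2$ determinant. Averaging the RIP over low rank decompositions is an idea of Cai and Zhang [2], and the rounding is the pivotal method of Deville and Tillé [4].

### 1.2 Notation

Singular values are listed in non-increasing order, and those of $Z$ and $Z'$ are denoted $z_i$ and $z_i'$. We use $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, the Frobenius norm $\|\cdot\|_F$, the spectral norm $\|\cdot\|_2$ and the nuclear norm $\|\cdot\|_*$. For an orthogonal projector $P$ we write $P_\perp=I-P$. The set of best approximations of $Z$ of rank at most $r$ in the Frobenius norm is $\Pi(Z)$. By the Eckart–Young theorem, it consists of the $r$-term truncations of the singular value decompositions (SVDs) of $Z$.

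## 2 Optimality Conditions

Let $\varphi(Z)=\sum_{i\le r}z_i^2$. The function
$$G(X)=\mathcal R_r(X)+\|X\|_F^2=\max_Z\big(2\langle X,Z\rangle-\varphi(Z)\big) \tag{6}$$
is finite and convex, and
$$\partial F(X)=\partial G(X)-2X+2\mathcal A^*(\mathcal AX-\mathbf b).$$
A point is stationary if $0\in\partial F(X)$. Thus $X_s$ is stationary exactly when the matrix in (4) satisfies $2Z\in\partial G(X_s)$.

### 2.1 Subgradients of $G$ and Low Rank Rounding

The first lemma restates the description of $\partial G$ from [7, 10].

**Lemma 2.1.** *We have $2Z\in\partial G(X)$ if and only if $X\in\operatorname{conv}\Pi(Z)$. If this holds and $\operatorname{rank}(X)\le r$, then $X\in\Pi(Z)$.*

*Proof.* By Eckart–Young, $\varphi(Z)=\max_{\operatorname{rank}(Y)\le r}(2\langle Y,Z\rangle-\|Y\|_F^2)$, with maximizing set $\Pi(Z)$. Locally in $Z$ the maximum can be restricted to a compact set. Danskin's theorem [1] therefore gives $\partial\varphi(Z)=2\operatorname{conv}\Pi(Z)$. Since $G/2$ is the conjugate of the convex function $\varphi/2$, the first claim follows.

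If $z_r=0$ then $\Pi(Z)=\{Z\}$. Otherwise, let $Z_+$ be the part of the SVD that contains the $j<r$ singular values larger than $z_r$. Let the columns of $U$ and $V$ be the singular vector pairs with singular value $z_r$. Then $\Pi(Z)$ consists of the matrices $Z_++z_rU\Theta V^T$, where $\Theta$ is an orthogonal projector of rank $r-j$. A convex combination of such projectors can be diagonalized by rotating $U$ and $V$ together. Hence
$$X=Z_++z_r\sum_i\theta_i\mathbf u_i\mathbf v_i^T,\qquad 0\le\theta_i\le1,\qquad\sum_i\theta_i=r-j. \tag{7}$$
If $\operatorname{rank}(X)\le r$, at most $r-j$ of the $\theta_i$ are non-zero, so these all equal $1$. ∎

**Lemma 2.2.** *If $2Z\in\partial G(X)$, there is a finitely valued random matrix $Y\in\Pi(Z)$ with $\mathbb EY=X$ such that, for every $m\times m$ matrix $B$,*
$$\mathbb E\|\mathcal A(B(Y-X))\|^2\le\ell\,\mathbb E\|B(Y-X)\|_F^2. \tag{8}$$
*If $\operatorname{rank}(X)\le r$, we can take $Y=X$.*

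*Proof.* The last statement follows from Lemma 2.1. In the remaining case we start from (7).

As long as $\theta$ is not integral, it has two entries $\theta_i,\theta_{i'}\in(0,1)$, because its sum is an integer. The line through $\theta$ with direction $\mathbf e_i-\mathbf e_{i'}$ meets the unit cube in a segment. Move to one of its endpoints, with probabilities chosen so that the mean displacement is zero. Each step preserves the sum and makes at least one more entry integral. After a bounded number of steps we reach some $Y\in\Pi(Z)$.

Thus $Y-X=\sum_\nu S_\nu$, where the $S_\nu$ are martingale differences of rank at most two. Cross terms have mean zero, so (3) gives
$$\mathbb E\|\mathcal A(B(Y-X))\|^2=\sum_\nu\mathbb E\|\mathcal A(BS_\nu)\|^2\le\ell\sum_\nu\mathbb E\|BS_\nu\|_F^2=\ell\,\mathbb E\|B(Y-X)\|_F^2.\qquad∎$$

### 2.2 Split Growth Estimates for $\partial G$

**Lemma 2.3.** *Let $X\in\Pi(Z)$ have rank $r$, let $c=z_{r+1}/z_r$, and let $P$ project onto the column space of $X$. For any $Z'$ and $Y\in\Pi(Z')$, put $\alpha_Y=\|P(Y-X)\|_F$ and $\beta_Y=\|P_\perp Y\|_F$. Then*
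$$\begin{aligned}\langle Z'-Z,P(Y-X)\rangle&\ge\alpha_Y^2-\alpha_Y\beta_Y,\\ \langle Z'-Z,P_\perp(Y-X)\rangle&\ge\beta_Y^2-c\,\alpha_Y\beta_Y.\end{aligned} \tag{9}$$

*Proof.* Let $Q$ project onto the row space of $X$. Let $P'$ and $Q'$ project onto the first $r$ left and right singular vectors of an SVD of $Z'$ whose truncation is $Y$. The remainders $W=Z-X$ and $W'=Z'-Y$ satisfy
$$W=P_\perp WQ_\perp,\quad\|W\|_2=cz_r,\qquad W'=P'_\perp W'Q'_\perp,\quad\|W'\|_2\le z_r'.$$
We have $Z'-Z=Y-X+W'-W$, $PW=0$ and $YW'^T=0$. The left hand sides of (9) therefore equal $\alpha_Y^2-\langle W',X\rangle$ and $\beta_Y^2-\langle W,Y\rangle$.

All four projectors have rank $r$, so
$$\|P'_\perp P\|_F^2=r-\operatorname{tr}(PP')=\|P_\perp P'\|_F^2,$$
and likewise $\|Q'Q_\perp\|_F=\|QQ'_\perp\|_F$. From $YY^T\succeq z_r'^2P'$ and $X^TX\succeq z_r^2Q$ we get
$$z_r'\|P'_\perp P\|_F\le\beta_Y,\qquad z_r\|Q'Q_\perp\|_F\le\|XQ'_\perp\|_F\le\alpha_Y.$$
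The last inequality holds because $XQ'_\perp=-P(Y-X)Q'_\perp$. Using $\langle A,BC\rangle\le\|A\|_2\|B\|_F\|C\|_F$, we conclude that
$$\begin{aligned}\langle W',X\rangle&=\langle W',(P'_\perp P)(XQ'_\perp)\rangle\le\alpha_Y\beta_Y,\\ \langle W,Y\rangle&=\langle W,(P_\perp Y)(Q'Q_\perp)\rangle\le c\,\alpha_Y\beta_Y.\qquad∎\end{aligned}$$

Adding the two inequalities gives the lower bound $\frac{1-c}2\|Y-X\|_F^2$ used in [10]. Keeping them apart lets us use both sides of (2).

### 2.3 Uniqueness of Stationary Points

Let $X_s$ be a stationary point of rank $r$, with $Z$ and $c$ as in (4), and let $P$ project onto its column space. Take any $X$ and $2Z'\in\partial G(X)$. Let $Y\in\Pi(Z')$ be given by Lemma 2.2, with $Y=X$ if $\operatorname{rank}(X)\le r$. Define
$$D=X-X_s,\qquad D_1=PD,\qquad D_2=P_\perp D=P_\perp X,$$
$$v_1=\mathbb E\|P(Y-X)\|_F^2,\qquad v_2=\mathbb E\|P_\perp(Y-X)\|_F^2,$$
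and define $\alpha,\beta\ge0$ by
$$\alpha^2=\mathbb E\|P(Y-X_s)\|_F^2=\|D_1\|_F^2+v_1,\qquad\beta^2=\mathbb E\|P_\perp Y\|_F^2=\|D_2\|_F^2+v_2.$$
The matrix $D_2$ can have high rank, but it obeys an averaged form of (2).

**Lemma 2.4.** *There is an $\eta\in[0,\ell v_2]$ such that, for all real $s$ and $t$,*
$$\mu(s^2\alpha^2+t^2\beta^2)\le\|\mathcal A(sD_1+tD_2)\|^2+s^2\mu v_1+t^2\eta\le L(s^2\alpha^2+t^2\beta^2). \tag{10}$$
*We can take $\eta\le v_2$ if $\operatorname{rank}(X)\le r$, or if $\gamma\le1$ and (2) holds up to rank $3r$.*

*Proof.* The random matrix $V=sD_1+tP_\perp Y$ has rank at most $2r$ and mean $\bar V=sD_1+tD_2$. Moreover,
$$\mathbb E\|V\|_F^2=\|\bar V\|_F^2+t^2v_2=s^2\alpha^2+t^2\beta^2-s^2v_1.$$
Since $\mu\le L$, it suffices to prove
$$\mu\,\mathbb E\|V\|_F^2\le\|\mathcal A\bar V\|^2+t^2\eta\le L\,\mathbb E\|V\|_F^2. \tag{11}$$
Choose $\eta=\mathbb E\|\mathcal A(P_\perp(Y-X))\|^2$. The middle term of (11) is then $\mathbb E\|\mathcal AV\|^2$, so (11) follows from (2). By (8), $\eta\le\ell v_2$. If $\operatorname{rank}(X)\le r$, then $\eta=v_2=0$.

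Suppose now that $\gamma\le1$ and (2) holds up to rank $3r$. The form $\mathcal B(U,U')=\langle\mathcal AU,\mathcal AU'\rangle-\gamma\langle U,U'\rangle$ satisfies $|\mathcal B(U,U)|\le h\|U\|_F^2$ for $\operatorname{rank}(U)\le3r$. If $V'$ is an independent copy of $V$, then $V\pm V'$ have rank at most $3r$. Polarization gives
$$|\mathcal B(V,V')|\le\tfrac h2(\|V\|_F^2+\|V'\|_F^2).$$
Taking expectations yields $|\mathcal B(\bar V,\bar V)|\le h\,\mathbb E\|V\|_F^2$. Since
$$\|\mathcal A\bar V\|^2+t^2\gamma v_2=\gamma\,\mathbb E\|V\|_F^2+\mathcal B(\bar V,\bar V),$$
inequality (11) holds with $\eta=\gamma v_2\le v_2$. ∎

We can now prove the main result.

**Theorem 2.5.** *Assume (2) and (3), and let $X_s$ be a stationary point of $F$ with rank $r$ and ratio $c$.*

*(a) If $c<c_1$, every other stationary point has rank larger than $r$.*

*(b) If $c<c_\ell$, then for every matrix $X$ and every $2\Xi\in\partial F(X)$,*
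$$\|X-X_s\|_F\le K\|\Xi\|_F,\qquad K=\frac{1+L}{c_\ell-c}. \tag{12}$$
*In particular, $X_s$ is the only stationary point of $F$. It is the unique global minimizer of both $F$ and (1).*

*(c) If $\mu+L\le2$ and (2) holds up to rank $3r$, then (b) holds with $c_1$ in place of $c_\ell$.*

*Proof.* We first prove (b). Write $\Xi=Z'-X+\mathcal A^*(\mathcal AX-\mathbf b)$ with $2Z'\in\partial G(X)$, and use the notation above. Put $\xi_1=\|P\Xi\|_F$ and $\xi_2=\|P_\perp\Xi\|_F$.

*Step 1: averaging the growth estimates.* By Lemma 2.1, $X_s\in\Pi(Z)$. Apply Lemma 2.3 to $X_s$ and $Y$ and take expectations. Since $\mathbb E(\alpha_Y\beta_Y)\le\alpha\beta$, we obtain
$$\langle Z'-Z,D_1\rangle\ge\alpha^2-\alpha\beta,\qquad\langle Z'-Z,D_2\rangle\ge\beta^2-c\alpha\beta.$$
Inserting $Z'-Z=D-\mathcal A^*\mathcal AD+\Xi$ gives
$$\begin{aligned}\|\mathcal AD_1\|^2+v_1+\langle\mathcal AD_1,\mathcal AD_2\rangle&\le\alpha\beta+\xi_1\alpha,\\ \|\mathcal AD_2\|^2+v_2+\langle\mathcal AD_1,\mathcal AD_2\rangle&\le c\alpha\beta+\xi_2\beta.\end{aligned} \tag{13}$$

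*Step 2: using the RIP.* We claim that there are $a,e\in(0,L]$ and $k\in[0,h]$ with
$$\|\mathcal AD_1\|^2+v_1\ge a\alpha^2,\quad\|\mathcal AD_2\|^2+v_2\ge e\beta^2,\quad|\langle\mathcal AD_1,\mathcal AD_2\rangle|=k\alpha\beta, \tag{14}$$
$$ae\ge k^2+\mu(\mu+2k)/\ell. \tag{15}$$
If $\alpha\beta=0$, then $D_1=0$ or $D_2=0$. By (10), the values $a=\mu$, $e=\mu/\ell$, $k=0$ then work.

Otherwise, define $k$ by the equality in (14) and set
$$a=\frac{\|\mathcal AD_1\|^2+\mu v_1}{\alpha^2},\quad d_0=\frac{\|\mathcal AD_2\|^2}{\beta^2},\quad d=d_0+\frac\eta{\beta^2},\quad e=\frac d\ell+\Big(1-\frac1\ell\Big)d_0.$$
The inequalities in (14) follow from $\mu\le1$ and $\eta\le\ell v_2$. By (10), the matrix $\begin{pmatrix}a&k\\k&d\end{pmatrix}$ has eigenvalues $\mu\le\lambda_1\le\lambda_2\le L$. Hence $a,d\in[\mu,L]$ and $0<e\le d$. Since $\lambda_2-\lambda_1\ge2k$, we also have $k\le h$ and
$$ad=k^2+\lambda_1\lambda_2\ge k^2+\mu(\mu+2k).$$
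The Cauchy–Schwarz inequality gives $ad_0\ge k^2$. Combining the last two bounds with weights $1/\ell$ and $1-1/\ell$ proves (15).

*Step 3: the determinant.* From (13) and (14),
$$a\alpha-(1+k)\beta\le\xi_1,\qquad e\beta-(c+k)\alpha\le\xi_2. \tag{16}$$
Here we divided by $\alpha$ and by $\beta$, respectively. If the divisor is zero, the corresponding inequality is trivial. The function
$$f(x)=\frac{\mu(\mu+2x)/\ell-x}{1+x}=\frac{2\mu}\ell-1+\frac{\ell-1+(1-\mu)^2}{\ell(1+x)}$$
is non-increasing for $x\ge0$, and $f(h)=c_\ell$. Therefore (15) gives
$$\Delta:=ae-(1+k)(c+k)\ge(1+k)(f(k)-c)\ge(1+k)(c_\ell-c)>0.$$
Non-negative combinations of the inequalities in (16) yield, entrywise,
$$\Delta\begin{pmatrix}\alpha\\\beta\end{pmatrix}\le\begin{pmatrix}e&1+k\\c+k&a\end{pmatrix}\begin{pmatrix}\xi_1\\\xi_2\end{pmatrix}.$$
This matrix has spectral norm at most $L+1+k\le(1+L)(1+k)$. Since $\|D\|_F^2\le\alpha^2+\beta^2$ and $\xi_1^2+\xi_2^2=\|\Xi\|_F^2$, we obtain (12). Taking $\Xi=0$ proves uniqueness.

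The function $\mathcal R_r(X)+\|\mathcal AX\|^2$ is continuous, homogeneous of degree two, and positive for $X\ne0$. Thus $F$ is coercive and has a global minimizer, which must be $X_s$. As $\mathcal R_r$ vanishes on the feasible set of (1), $X_s$ is also the unique solution of (1). This proves (b).

Steps 1–3 used (3) only through $\eta\le\ell v_2$. By Lemma 2.4, they remain valid with $\ell=1$ when $\operatorname{rank}(X)\le r$, and for all $X$ under the assumptions of (c). This proves (a) and (c). ∎

### 2.4 Sharpness of the Thresholds

The examples use two orthogonal blocks and a low rank perturbation of a multiple of the identity, as in [9, Example 2]. We add a residual, and we allow the second block to be larger than $r$.

**Theorem 2.6.** *Let $0<\mu\le1$, $L\ge\mu$ and $0\le c<1$. In each case below there is a problem that has a stationary point of rank $r$ with ratio $c$, and also a second stationary point $X'$.*

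*(a) Suppose that $c\ge c_1$, and let $r$ be arbitrary. Then (2) can be made to hold for matrices of every rank, with $\operatorname{rank}(X')=r$.*

*(b) Suppose that $1\le\ell\le\max(1,L)$, $\gamma\ell\ge\mu L$ and $c>c_\ell$, and let $r$ be sufficiently large. Then (2) and (3) can be made to hold. If $\ell>1$, $X'$ is a strict local minimizer of rank larger than $r$.*

The condition $\gamma\ell\ge\mu L$ is automatic if $\mu+L\le2$ or $\ell=\max(1,L)$.

*Proof.* Choose an integer $N\ge r$ and a number $g\in[\mu,L]$, and put $\theta=r/N$. On square matrices of size $r+N$, let
$$J_1=I_r\oplus0,\quad J_2=0\oplus I_N,\quad u=u(V)=\frac{\langle J_1,V\rangle}{\sqrt r},\quad w=w(V)=\frac{\langle J_2,V\rangle}{\sqrt r}.$$
Consider the quadratic form
$$\begin{aligned}q(V)&=g\|V\|_F^2+\tfrac{L-g}2(u+w)^2-\tfrac{g-\mu}2(u-w)^2\\&=g\|V\|_F^2+(\gamma-g)(u^2+w^2)+2huw.\end{aligned}$$

*The operator.* Since $\|V\|_F^2\ge u^2+\theta w^2$, the form $q$ is positive definite if $\gamma d_0>h^2$, where $d_0=\gamma-g(1-\theta)$. As $\gamma^2-h^2=\mu L$, this condition reads
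$$\gamma g(1-\theta)<\mu L. \tag{17}$$
Assume (17), and choose an invertible $\mathcal A$ with $\|\mathcal AV\|^2=q(V)$. We have
$$(u\pm w)^2\le\|V\|_*^2/r\le\operatorname{rank}(V)\|V\|_F^2/r.$$
Hence (2) holds, and (3) holds whenever $g+(L-g)/r\le\ell$.

*The stationary points.* Choose $\mathbf b$ with $\mathcal A^*(\mathbf b-\mathcal AJ_1)=cJ_2$. Then $X_s=J_1$ has $Z=J_1+cJ_2$, so it is stationary with ratio $c$. Put
$$e=d_0+1-\theta,\qquad t=\frac{c+h}e,\qquad s=\gamma-ht,\qquad X'=t\theta J_2.$$
The second expression for $q$ gives $\mathcal A^*\mathcal A(X'-J_1)=(ht-\gamma)J_1+(d_0t-h)J_2$. Thus
$$Z'=(I-\mathcal A^*\mathcal A)X'+\mathcal A^*\mathbf b=sJ_1+tJ_2.$$
We have $s>-t$, because $\gamma e\ge\gamma d_0>h^2\ge(h-1)(c+h)$. The inequality $s\le t$ is equivalent to $\gamma e\le(1+h)(c+h)$, that is, to
$$(1+h)c\ge\mu L-\gamma(g-1)(1-\theta)-h. \tag{18}$$
Under (18), $\Pi(Z')$ contains $t$ times every coordinate projector of rank $r$ in the second block. The average of these matrices is $X'$, so $X'$ is stationary by Lemma 2.1.

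*Local minimality.* Suppose that $g>1$ and (18) is strict, so that $|s|<t$. Testing (6) with multiples of $\pm J_1+J_2$ gives $G(X'+V)\ge(t\sqrt r+|u|+w)^2$. Also, $G(X')=2\langle X',Z'\rangle-\varphi(Z')=rt^2$. Consequently, for some constant $C$,
$$\begin{aligned}F(X'+V)-F(X')&=G(X'+V)-G(X')-2\langle Z',V\rangle+q(V)-\|V\|_F^2\\&\ge2\sqrt r(t-|s|)|u|+(|u|+w)^2+q(V)-\|V\|_F^2\\&\ge\big(2\sqrt r(t-|s|)-C\|V\|_F\big)|u|+(g-1)(\|V\|_F^2-\theta w^2)+ew^2.\end{aligned}$$
This is positive for small $V\ne0$.

*Choice of parameters.* For $N=r$, condition (17) holds and (18) says $c\ge c_1$. Every matrix then has rank at most $2r$, so (a) follows with $g=L$.

For (b) with $\ell=1$, note that $c_1<1$ forces $\mu<1$. Take $N=r$, $g=\mu$ and $r$ large.

For (b) with $\ell>1$, let $g\uparrow\ell$ and $1-\theta\uparrow\mu L/(\gamma\ell)\le1$. Then (17) holds, and the right hand side of (18) tends to $\mu L/\ell-h=(1+h)c_\ell$. We can therefore fix $g\in(1,\ell)$ and an open interval of values $\theta\in(0,1)$ on which (17) and (18) are strict. For all large $r$, this interval contains a number $r/N$, and $g+(L-g)/r\le\ell$. ∎

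**Remark.** Let $\mu=1-\delta$ and $L=\ell=1+\delta$, and suppose that $N=r/\delta$ is an integer. Run the construction with $g=L$ and with $\mu$ replaced by a slightly larger $\mu'$. Then (17) holds, and as $\mu'\downarrow\mu$ condition (18) tends to $(1+\delta)c\ge1-2\delta$. So row 2 of the table is optimal for this particular $r$.

## 3 Implementation and Examples

The implementation in [10] uses the proximal gradient method of [5]. With a constant step parameter it reads
$$X_{j+1}\in\operatorname*{arg\,min}_X\ \mathcal R_r(X)+\tau\big\|X-X_j+\tfrac1\tau\mathcal A^*(\mathcal AX_j-\mathbf b)\big\|_F^2. \tag{19}$$
The iterates may have any rank. Since (12) holds everywhere, the standard error bound argument [8] applies globally.

**Corollary 3.1.** *Under the assumptions of Theorem 2.5(b) or (c), and for $\tau>\|\mathcal A\|^2$, the iterates (19) converge to $X_s$ at a geometric rate from every starting point.*

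*Proof.* Let $\varepsilon_j=F(X_j)-F(X_s)\ge0$ and $S_j=X_{j+1}-X_j$. Comparing $X_{j+1}$ with $X_j$ in (19) gives
$$(\tau-\|\mathcal A\|^2)\|S_j\|_F^2\le\varepsilon_j-\varepsilon_{j+1}.$$
The optimality condition of (19) gives $2\Xi\in\partial F(X_{j+1})$ for $\Xi=(\mathcal A^*\mathcal A-\tau I)S_j$, and $\|\Xi\|_F\le\tau\|S_j\|_F$. Since $F+\|\cdot\|_F^2$ is convex, (12) yields
$$\varepsilon_{j+1}\le2\langle\Xi,X_{j+1}-X_s\rangle+\|X_{j+1}-X_s\|_F^2\le(2K+K^2)\tau^2\|S_j\|_F^2.$$
Thus $\varepsilon_{j+1}\le\frac C{1+C}\varepsilon_j$ with $C=(2K+K^2)\tau^2/(\tau-\|\mathcal A\|^2)$. Finally, $\|X_{j+1}-X_s\|_F^2\le K^2\tau^2\|S_j\|_F^2\le C\varepsilon_j$. ∎

### 3.1 A Synthetic Example

Let $r=1$, and on $5\times5$ matrices take
$$\|\mathcal AV\|^2=\tfrac65\|V\|_F^2-\tfrac15(V_{11}-V_{22}-V_{33}-V_{44}-V_{55})^2.$$
This is the construction of Section 2.4 with $\delta_2=1/5$, $g=L$ and $N=4$. Choose $\mathbf b$ as there, with $c=11/20$. The point $X_s=1\oplus0$ then satisfies the condition $c<1-2\delta_2=3/5$ of [10]. Nevertheless,
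$$X'=0\oplus\tfrac{15}{68}I_4,\qquad\text{with}\quad Z'=\tfrac{14}{17}\oplus\tfrac{15}{17}I_4,$$
is a strict local minimizer of rank four. Theorem 2.5 excludes such points as soon as $c<1/2$.

### 3.2 Noisy Measurements

The gap condition can also be guaranteed in advance. The next statement follows the pattern of [11, Theorem 3.3 and Corollary 3.5], but it does not need $\|\mathcal A\|<1$.

**Corollary 3.2.** *Assume (2), (3) and $c_\ell>0$. Let $\mathbf b=\mathcal AM+\boldsymbol\epsilon$, where $M$ has rank $r$ and its $r$th singular value satisfies*
$$\sigma_r(M)>\Big(\frac2{\sqrt\mu}+\frac{\sqrt\ell}{c_\ell}\Big)\|\boldsymbol\epsilon\|.$$
*Then $F$ has exactly one stationary point $X_s$. It solves (1), and $\|X_s-M\|_F\le2\|\boldsymbol\epsilon\|/\sqrt\mu$.*

*Proof.* By (2), problem (1) has a solution $X_s$. Its residual has norm at most $\|\boldsymbol\epsilon\|$, so $\|\mathcal A(X_s-M)\|\le2\|\boldsymbol\epsilon\|$. This gives the distance bound, and hence $\sigma_r(X_s)>\sqrt\ell\|\boldsymbol\epsilon\|/c_\ell$.

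Let $W=\mathcal A^*(\mathbf b-\mathcal AX_s)$. Testing against rank one matrices and using (3) gives $\|W\|_2\le\sqrt\ell\|\boldsymbol\epsilon\|<c_\ell\,\sigma_r(X_s)$. Optimality along the curves $(I+tB)X_s$ and $X_s(I+tB)$ gives $WX_s^T=0$ and $X_s^TW=0$. Since $c_\ell\le f(0)\le1$, it follows that $X_s\in\Pi(X_s+W)$. Thus $X_s$ is stationary with ratio $\|W\|_2/\sigma_r(X_s)<c_\ell$, and Theorem 2.5(b) applies. ∎

## 4 Conclusions

Under a RIP of order $2r$, the relaxation has two different exact gap thresholds. The one for stationary points of low rank lies above $1-2\delta$, and the one for stationary points of every rank lies below it. A RIP of order $3r$ makes the two coincide. Below the threshold for every rank, the relaxation has a single stationary point, which solves the original problem and is reached at a linear rate from any initialization. We have not determined the exact threshold for RIP orders strictly between $2r$ and $3r$, or in the range $1<\ell<\mu L/\gamma$, which occurs only when $\mu+L>2$.
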